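\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{The Optimal Trade-off between Stability and Accuracy\\
for Transductive Regression on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
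We determine how accurate a uniformly stable algorithm can be when it
predicts a smooth function on a graph from noisy labels. For every
weighted graph and every stability coefficient, the minimax risk is
characterized, up to universal constants, by the number of small
Dirichlet eigenvalues of the subsets of vertices. It is attained by
least squares under linear constraints, and the constraints are found
by semidefinite programming. We also show that adaptation to unknown
smoothness costs only constant factors: one stable algorithm, which
uses no validation set, is optimal at all smoothness levels. No
assumption is made on the spectral gap, the degrees or the geometry of
the graph. As applications, we obtain a closed formula for
vertex-transitive graphs and exhibit graphs on which every
rate-optimal algorithm is unstable.
\end{abstract}

\tableofcontents

\section{Introduction}

In \emph{transductive regression} on a graph, a learner sees all $n$
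vertices and the labels of $m$ of them, chosen at random, and predicts
the remaining labels \citep{vapnik98}. The standard algorithms rely on
the regression function being smooth with respect to the graph
Laplacian \citep{zhu03,zhou03,belkin04}. One of the main tools for
their analysis is \emph{uniform stability}: if exchanging one training
point moves no prediction by more than a small amount $\beta$, then the
training error is a reliable estimate of the test error
\citep{be02,elyaniv06}.

\citet{cortes09} developed this analysis for transductive regression
and met an obstacle. Several widely used graph algorithms, among them
the consistency method of \citet{zhou03}, are not stable. They proposed
to restore stability by imposing linear constraints on the hypothesis,
and bounded the resulting coefficient in terms of the spectral gap or
the diameter. Their work leaves three questions. Is the instability a
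defect of particular algorithms, or is it the price of accuracy? Are
linear constraints the right remedy, and if so, which ones? Can the
model be selected from the data without losing stability?

Later research has settled what a given coefficient implies for
generalization in the inductive setting
\citep{fv19,bkz20,nguyen26,dewasurendra26}. Much less is known about
which coefficients an accurate algorithm can have. On graphs, the
available results are upper bounds for specific algorithms, which
require a spectral gap or create one by adding a ridge term
\citep{belkin04,cortes09,kveton10,gao19}. \citet{dagan20}, following
\citet{dwork18}, found the cost of stable classification for VC
classes up to logarithmic factors, in the worst case over
distributions. Closest to our question, \citet{clb26} introduced the
minimax risk under a stability constraint. They determined it for
several mean estimation problems and, up to logarithmic factors, for a
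classical nonparametric regression problem. Without a stability
constraint, minimax rates for Laplacian smoothness are known for grids,
for neighborhood graphs and under growth conditions on the spectrum
\citep{sadhanala16,green21,kirichenko18}.

This paper answers the three questions on every weighted graph. Let
$\Risk^*(\rho,\beta)$ be the smallest worst-case risk of a
$\beta$-stable algorithm over the bounded regression functions whose
Laplacian energy per vertex is at most $\rho$. Our main result,
Theorem~\ref{thm:main}, states that, up to universal constant factors
in the risk and in $\beta$,
\begin{equation}
\label{eq:informal}
\Risk^*(\rho,\beta)\;\approx\;
\min_V\Big\{\text{squared approximation error of }V+\frac{\dim V}{m}\Big\},
\end{equation}
where $V$ ranges over the subspaces of $\Rset^n$ whose leverage scores
are all at most $\beta m/n$. Thus no stable algorithm, however
nonlinear, improves by more than constant factors on least squares
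with well-chosen linear constraints. The theorem also gives a spectral
description of both sides of (\ref{eq:informal}). Informally, the
frequencies below $\lambda$ can be learned $\beta$-stably exactly when
every set $U$ of vertices has at most $\beta m|U|/n$ Dirichlet
eigenvalues below $\lambda$. In other words, every region of the graph
must expect to receive $1/\beta$ labels for each degree of freedom that
it supports.

Section~\ref{sec:definitions} defines the learning problem and the
quantities in this characterization. Section~\ref{sec:lower} proves
the lower bound. It reduces an arbitrary stable algorithm to a linear
smoother with small entries, and shows that such a smoother cannot
exist if some region has too many small eigenvalues.

Section~\ref{sec:upper} proves the converse. Its main step is a
structural theorem for Laplacians, which builds a subspace with small
leverage scores from eigenvalue counts alone.

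Section~\ref{sec:selection} deals with model selection. We give a
version of Lepski's method that increases the stability coefficient by
a factor of at most $9$, whatever the number of candidates. The result
is a single stable algorithm that is optimal for all $\rho$ at once
(Theorem~\ref{thm:adaptive}).

Finally, Section~\ref{sec:applications} computes the trade-off for
vertex-transitive graphs and for graphs with communities of unequal
sizes. On the latter, every rate-optimal algorithm is unstable. That
section also shows that (\ref{eq:informal}) is a property of graphs:
it fails if the Laplacian is replaced by a general positive
semidefinite matrix.

\section{Definitions}
\label{sec:definitions}

We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_F$ for
the Frobenius norm, $\preceq$ for the positive semidefinite order and
$e_x$ for the coordinate vectors.

\subsection{Transductive regression on a graph}

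Let $X$ be a set of $n=m+u$ vertices, where $2\le m\le u$, with
arbitrary symmetric edge weights $w_{xz}\ge0$. The Laplacian $L$ is
defined by $f^\top Lf=\sum_{\{x,z\}}w_{xz}(f(x)-f(z))^2$. For
$f\in\Rset^X$ we set $\norm{f}_X^2=\norm{f}^2/n$.

The training set $S$ is a uniformly random subset of $X$ of size $m$,
and $T=X\setminus S$ is the test set. The labels $y(x)\in[-1,1]$ are
independent of one another and of $S$. Their means $f(x)=\E[y(x)]$ form
the \emph{regression function}. Deterministic labels are a special
case. An algorithm receives the graph, $S$ and the labels of $S$, and
returns a hypothesis $h\in\Rset^X$. Its \emph{risk} is
\begin{equation*}
\Risk(h)=\E\Big[\frac1u\sum_{x\in T}(h(x)-f(x))^2\Big].
\end{equation*}
This is the expected test error of $h$ under the square loss minus
that of $f$. For $\rho>0$, the smoothness class is
\begin{equation*}
\F_\rho=\{f\in[-1,1]^X:\ f^\top Lf\le\rho n\}.
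\end{equation*}

\subsection{Stability and minimax risk}

We use the two notions of \citet{cortes09}, with a coefficient that is
valid for all bounded labelings.

\begin{definition}[Score and cost stability]
An algorithm is \emph{$\beta$-score-stable}, or simply
\emph{$\beta$-stable}, if for every $y\in[-1,1]^X$ and all training
sets $S,S'$ differing in one point, the corresponding hypotheses
satisfy $\norm{h-h'}_\infty\le\beta$. It is \emph{$\beta$-cost-stable}
if instead $|(h(x)-y(x))^2-(h'(x)-y(x))^2|\le\beta$ for all $x\in X$.
\end{definition}

\begin{definition}[Stable minimax risk]
$\Risk^*(\rho,\beta)$ is the infimum, over all $\beta$-stable
algorithms, of the supremum of $\Risk(h)$ over all label distributions
with $f\in\F_\rho$.
\end{definition}

Randomization would not lower $\Risk^*$. If a randomized algorithm
satisfies $\E|h(x)-h'(x)|\le\beta$, then its mean prediction is
$\beta$-stable and has no larger risk. Our lower bound uses only the
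following consequence of stability, so it covers both notions.

\begin{lemma}
\label{lem:flip}
For an algorithm that is $\beta$-score-stable or $2\beta$-cost-stable,
changing the label of one point $z\in S$ changes the prediction at any
$x\in T$ by at most $2\beta$.
\end{lemma}
\begin{proof}
Let $S'$ be obtained by exchanging $z$ with a test point other than
$x$. The hypothesis $h'$ does not depend on $y(z)$, so it suffices to
show that $|h(x)-h'(x)|\le\beta$ for each value of $y(z)$. Under score
stability this is the definition. Under cost stability, note that
neither $h$ nor $h'$ depends on $y(x)$. The cost differences for
$y(x)=1$ and $y(x)=-1$ lie in $[-2\beta,2\beta]$ and are
$4|h(x)-h'(x)|$ apart.
\end{proof}

\subsection{Incoherent subspaces and Dirichlet eigenvalues}

Let $P_V$ be the orthogonal projection onto a subspace
$V\subseteq\Rset^X$. Its diagonal entries
$[P_V]_{xx}=\max\{v(x)^2:v\in V,\norm v\le1\}$ are the \emph{leverage
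scores} of $V$.

\begin{definition}[Incoherent width]
A subspace is \emph{$\kappa$-incoherent} if its leverage scores are at
most $\kappa$. We set
\begin{equation*}
W(\rho,\kappa)=\inf\Big\{\sup_{f\in\F_\rho}\norm{f-P_Vf}_X^2+\frac{\dim V}{m}:\
V\text{ is $\kappa$-incoherent}\Big\}.
\end{equation*}
\end{definition}

A \emph{Laplacian with potential} is a matrix $B=tL+\diag(p)$ with
$t\ge0$ and $p\in[0,\infty)^X$. Writing $\bar p=\frac1n\sum_xp_x$, we
have
\begin{equation}
\label{eq:Bf}
\tfrac1n f^\top Bf\le\bar p+t\rho\qquad\text{for all }f\in\F_\rho.
\end{equation}
For $U\subseteq X$, the eigenvalues of the principal submatrix $B[U]$
are the \emph{Dirichlet eigenvalues} of $U$. We denote by $\nu_B(U)$
the number of those that are less than $1$, counted with multiplicity.

\begin{definition}[Spectral complexity]
With $B=tL+\diag(p)$ ranging over the Laplacians with potential, we set
\begin{equation*}
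\Psi(\rho,\kappa)=\inf\Big\{\bar p+t\rho+\frac{\nu_B(X)}{m}:\
\nu_B(U)\le\kappa|U|\text{ for all }U\subseteq X\Big\}.
\end{equation*}
\end{definition}

Here $1/t$ plays the role of a cutoff frequency, $t\rho$ of a squared
bias and $\nu_B(X)/m$ of a variance. The potential accounts for the
labels being bounded: a learner may give up on a set of vertices, by
taking $p=1$ there, at a cost equal to the fraction of $X$ that the set
occupies. The constraint resembles the density condition of
\citet{landau67} for sampling band-limited functions.

For a family $\phi=(\phi_x)_{x\in X}$ of Euclidean vectors with Gram
matrix $\Gamma$, we write
\begin{equation}
\label{eq:energy}
B(\phi)=\Tr(B\Gamma)=t\sum_{\{x,z\}}w_{xz}\norm{\phi_x-\phi_z}^2+\sum_xp_x\norm{\phi_x}^2 .
\end{equation}
Applying to every $\phi_x$ the same $c$-Lipschitz map sending $0$ to
$0$ multiplies $B(\phi)$ by at most $c^2$. This contraction property is
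what distinguishes Laplacians from other regularization matrices in
our proofs.

\section{General lower bound for stable algorithms}
\label{sec:lower}

This section bounds the risk of every stable algorithm from below by
$\Psi$.

\subsection{Reduction to linear smoothers}

We average the Jacobian of the expected prediction under a prior, as in
the van Trees inequality \citep{gill95}. The use of Gaussian priors to
compare linear and arbitrary estimators goes back to \citet{pinsker80}.
\citet{juditsky18} combined it with semidefinite duality to treat
intersections of ellipsoids, at the cost of a logarithmic factor. Here
we pass the Gaussian vector through a bounded function, in the spirit
of the rounding argument of \citet{nesterov98}. By the contraction
property this preserves smoothness, and no logarithm is lost.

\begin{lemma}
\label{lem:linear}
Suppose that an algorithm is $\beta$-score-stable or
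$2\beta$-cost-stable, and has risk at most $\e$ whenever
$f\in\F_\rho$. Then there are a matrix $A\in\Rset^{X\times X}$ and a
Laplacian with potential $B=tL+\diag(p)$ such that
\begin{equation*}
\max_{x,z}|A_{xz}|\le\frac{2\beta m}{n},\qquad
(I-A)^\top(I-A)\preceq B,\qquad
\bar p+t\rho+\frac{\norm A_F^2}{m}\le64\e .
\end{equation*}
\end{lemma}
\begin{proof}
For $f\in[-1,1]^X$, consider labels in $\{-1,1\}$ with mean $f$. Let
$\mu_x(f)$ and $v_x(f)$ be the mean and the variance of $h(x)$
conditionally on $x\in T$. Both are polynomials in $f$. Since
$\Pr[x\in T]=u/n$,
\begin{equation}
\label{eq:bv}
\frac1n\sum_x\big[(f(x)-\mu_x(f))^2+v_x(f)\big]\le\e\qquad\text{for all }f\in\F_\rho .
\end{equation}
Given $x\in T$, a point $z\ne x$ belongs to $S$ with probability
$q=\frac{m}{n-1}\le\frac{3m}{2n}$. Let $h^\pm$ be the hypothesis
obtained when $y(z)$ is set to $\pm1$. The derivative of $\mu_x$ with
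respect to $f(z)$ is
\begin{equation*}
\partial_z\mu_x=\tfrac12\,\E\big[1_{z\in S}\,(h^+(x)-h^-(x))\mid x\in T\big].
\end{equation*}
Thus $|\partial_z\mu_x|\le q\beta$ by Lemma~\ref{lem:flip}, and
$\partial_x\mu_x=0$. Given $x\in T$, the variables
$1_{z\in S}(y(z)-f(z))$, $z\ne x$, are centered and orthogonal. They
have variances $q(1-f(z)^2)$, and their covariances with $h(x)$ are
$(1-f(z)^2)\partial_z\mu_x$. By Bessel's inequality,
\begin{equation}
\label{eq:bessel}
\sum_z(1-f(z)^2)(\partial_z\mu_x(f))^2\le q\,v_x(f).
\end{equation}

\emph{The prior.} Let
$\mathcal S=\{\Sigma\succeq0:\ \Sigma_{xx}\le1\text{ for all }x,\ \Tr(L\Sigma)\le\rho n\}$
and fix $\Sigma\in\mathcal S$. For a standard Gaussian vector
$\gamma\in\Rset^X$, define
\begin{equation*}
g=\tfrac12\Sigma^{1/2}\gamma,\qquad f(x)=\sin g_x,\qquad
s=\Big(\frac{g^\top Lg}{\rho n}\Big)^{1/2},\qquad\chi=(1-s)_+ .
\end{equation*}
In the rest of the proof, expectations are over $\gamma$. On the event
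$\Omega=\{s<1\}$ we have $f\in\F_\rho$, because the sine is
$1$-Lipschitz. Next, $s=\norm{N\gamma}$ for a matrix $N$ with
$\norm N_F\le\frac12$. Hence $\E[\chi]\ge\frac12$, and
$\norm{\nabla_\gamma\chi}\le\frac12 1_\Omega$ almost everywhere. Since
$\E[1-\cos g_x]\le\E[g_x^2]/2\le\frac18$, the numbers
$c_x=\E[\chi\cos g_x]$ satisfy
\begin{equation*}
c_x\ge\E[\chi]-\tfrac18\ge\tfrac34\E[\chi]\ge\tfrac38 .
\end{equation*}

\emph{The smoother.} Let $A$ be the matrix with rows $a_x$ and entries
\begin{equation*}
A_{xz}=\frac1{c_x}\E\big[\chi\cos(g_z)\,\partial_z\mu_x(f)\big].
\end{equation*}
Then $|A_{xz}|\le\frac43q\beta\le2\beta m/n$. As
$\cos^2g_z=1-f(z)^2$, Jensen's inequality and (\ref{eq:bessel}) give
\begin{equation}
\label{eq:var}
\frac{\norm{a_x}^2}{m}\le\frac{64q}{9m}\E[1_\Omega v_x(f)]\le\frac{11}{n}\E[1_\Omega v_x(f)].
\end{equation}
Let $b_x=f(x)-\mu_x(f)$, a bounded smooth function of $\gamma$ with
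bounded gradient. By the chain rule,
$\E[\chi\nabla_\gamma b_x]=\frac{c_x}2\Sigma^{1/2}(e_x-a_x)$. For any
unit vector $\theta$, Gaussian integration by parts gives
\begin{equation*}
\E[\chi\iprod{\theta}{\nabla_\gamma b_x}]
=\E\big[b_x\big(\chi\iprod\theta\gamma-\iprod{\theta}{\nabla_\gamma\chi}\big)\big]
\le\tfrac32\big(\E[1_\Omega b_x^2]\big)^{1/2}.
\end{equation*}
Therefore $\norm{\Sigma^{1/2}(e_x-a_x)}^2\le64\,\E[1_\Omega b_x^2]$.
Summing over $x$ and using (\ref{eq:var}) and (\ref{eq:bv}), we obtain
\begin{equation}
\label{eq:saddle}
\frac1n\Tr\big[(I-A)^\top(I-A)\Sigma\big]+\frac{\norm A_F^2}{m}\le64\e .
\end{equation}

\emph{Duality.} The left side of (\ref{eq:saddle}) is convex in $A$ and
affine in $\Sigma$. Both $\mathcal S$ and the set of matrices with
entries bounded by $2\beta m/n$ are convex and compact. By the minimax
theorem, a single such $A$ satisfies (\ref{eq:saddle}) for all
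$\Sigma\in\mathcal S$. A small multiple of $I$ is strictly feasible for
$\mathcal S$. So, for $M=(I-A)^\top(I-A)$, semidefinite duality gives
\begin{equation*}
\max_{\Sigma\in\mathcal S}\frac1n\Tr(M\Sigma)
=\min\{\bar p+t\rho:\ t\ge0,\ p\ge0,\ M\preceq tL+\diag(p)\}.
\end{equation*}
A minimizer provides $B$.
\end{proof}

\subsection{Bound on the number of Dirichlet eigenvalues}

Suppose that a matrix with entries at most $\kappa$ approximately
reproduces $k$ orthonormal functions supported on $U$. Comparing
Frobenius norms gives only $k=O((\kappa|U|)^2)$, and this cannot be
improved for general functions (Section~\ref{sec:general}). For
Laplacians the square can be removed. We square the spectral projection
entrywise, as one passes from the Dirichlet kernel to the Fej\'er
kernel. This makes the kernel nonnegative and at most doubles its
energy. Tensor powers of spectral embeddings are used for a different
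purpose by \citet{barak11}.

\begin{lemma}
\label{lem:fejer}
Let $B$ be a Laplacian with potential. If $\max_{x,z}|A_{xz}|\le\kappa$
and $(I-A)^\top(I-A)\preceq B$, then
\begin{equation*}
\nu_{8B}(U)\le2\kappa|U|\ \text{ for all }U\subseteq X,\qquad\text{and}\qquad
\nu_{8B}(X)\le3\norm A_F^2 .
\end{equation*}
\end{lemma}
\begin{proof}
Let $k=\nu_{8B}(U)$. Let $P$ be the projection onto the span of the
eigenvectors of $B[U]$ with eigenvalue less than $\frac18$, extended by
zero outside $U$. The vectors $\phi_x=Pe_x$ have Gram matrix $P$, so
$B(\phi)\le k/8$. Define
\begin{equation*}
\Phi_x=\frac{\phi_x\otimes\phi_x}{\norm{\phi_x}},
\end{equation*}
with $\Phi_x=0$ if $\phi_x=0$. The map
$\phi\mapsto\phi\otimes\phi/\norm\phi$ is $\sqrt2$-Lipschitz. Indeed,
if two vectors have norms $a,b$ and the cosine of their angle is $c$,
the squared distance between their images is
\begin{equation*}
(a-b)^2+2ab(1-c^2)\le2\big[(a-b)^2+2ab(1-c)\big].
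\end{equation*}
Hence $B(\Phi)\le k/4$. Applying the assumption on $A$ to each
coordinate of $\Phi$ gives
$\sum_x\norm{\Phi_x-\sum_zA_{xz}\Phi_z}^2\le k/4$.

We have $\sum_x\norm{\Phi_x}^2=k$, and all the inner products
$\iprod{\Phi_x}{\Phi_z}$ are nonnegative. Summing over the vertices
with nonzero $\phi_x$, which lie in $U$, and using
$\sum_zP_{xz}^2=P_{xx}$, we get
\begin{equation*}
\sum_{x,z}\iprod{\Phi_x}{\Phi_z}=\sum_{x,z}\frac{P_{xz}^2}{\sqrt{P_{xx}P_{zz}}}
\le\sum_{x,z}\frac{P_{xz}^2}{2}\Big(\frac1{P_{xx}}+\frac1{P_{zz}}\Big)\le|U| .
\end{equation*}
By the Cauchy--Schwarz inequality,
\begin{equation*}
k=\sum_x\Big\langle\Phi_x,\Phi_x-\sum_zA_{xz}\Phi_z\Big\rangle
+\sum_{x,z}A_{xz}\iprod{\Phi_x}{\Phi_z}\le\frac k2+\kappa|U|,
\end{equation*}
which is the first claim. For the second, every unit eigenvector $v$ of
$B$ with eigenvalue less than $\frac18$ satisfies
$\norm{Av}^2\ge(1-8^{-1/2})^2\ge\frac13$.
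\end{proof}

\begin{theorem}
\label{thm:lower}
Every algorithm that is $\beta$-score-stable or $2\beta$-cost-stable
has worst-case risk at least $\frac1{512}\Psi(\rho,4\beta m/n)$ over
$\F_\rho$.
\end{theorem}
\begin{proof}
Let $\e$ be the worst-case risk, and take $A$ and $B$ from
Lemma~\ref{lem:linear}. By Lemma~\ref{lem:fejer}, the matrix $8B$ is
feasible in the definition of $\Psi(\rho,4\beta m/n)$. Its objective
value is at most $8(\bar p+t\rho)+3\norm A_F^2/m\le512\e$.
\end{proof}

\section{Optimality of constrained least-squares algorithms}
\label{sec:upper}

This section matches the lower bound with a family of algorithms
defined by linear constraints.

\subsection{Constrained least-squares algorithms}

Let $y_S\in\Rset^X$ agree with $y$ on $S$ and vanish on $T$. For a
subspace $V$, the problem
\begin{equation}
\label{eq:algorithm}
\min_h\ \Big\lVert h-\frac nm y_S\Big\rVert^2\qquad\text{subject to: }h\in V
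\end{equation}
has the solution $h_V=\frac nmP_Vy_S$. This is the fitting term of the
consistency method, with rescaled labels, under linear constraints.
The constraints suggested by \citet{cortes09} remove the lowest
eigenvectors of the regularization matrix. Ours retain an incoherent
substitute for those eigenvectors and remove everything else.

\begin{lemma}
\label{lem:smoother}
For any matrix $A$, the algorithm $h=\frac nmAy_S$ is stable with
coefficient $\frac{2n}m\max_{x,z}|A_{xz}|$, and
\begin{equation*}
\Risk(h)\le2\,\E\norm{h-f}_X^2\le2\Big(\norm{f-Af}_X^2+\frac{\norm A_F^2}{m}\Big).
\end{equation*}
In particular, $\Risk^*(\rho,2\kappa n/m)\le2W(\rho,\kappa)$.
\end{lemma}
\begin{proof}
Exchanging a training point changes two entries of $y_S$, each by at
most $1$, which gives the stability bound. The first inequality holds
because $n\le2u$. The vector $\frac nmy_S$ has mean $f$. With
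$c=\frac{u}{m(n-1)}\in[0,1]$, its covariance matrix is
\begin{equation*}
\frac nm\diag\big(\E[y(x)^2]\big)-(1-c)\diag\big(f(x)^2\big)-cff^\top\preceq\frac nmI,
\end{equation*}
which gives the second inequality. Finally, if $V$ is
$\kappa$-incoherent, then all entries of $P_V$ are at most $\kappa$ in
absolute value, and $\norm{P_V}_F^2=\dim V$.
\end{proof}

\subsection{Construction of the constraints}

One cannot simply take for $V$ the span of the low eigenvectors of $L$.
Its leverage scores, studied by \citet{puy18}, can be as large as $1$.
We first build a smoother with short rows, and then turn it into a
subspace. The first step cuts an embedding of the graph into dyadic
layers according to the distance from an ellipsoid. This is a
vector-valued form of the truncation method for Sobolev inequalities
\citep{bakry95}; compare also the localization of spectral embeddings
in \citet{lee14}.

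\begin{lemma}
\label{lem:rows}
Let $\kappa>0$ and let $B$ be a Laplacian with potential such that
$\nu_B(U)\le\kappa|U|$ for all $U\subseteq X$. Then there is a matrix
$A$ whose rows satisfy $\norm{a_x}^2\le64\kappa$ and such that
$(I-A)^\top(I-A)\preceq576B$.
\end{lemma}
\begin{proof}
Let $\Lambda=64\kappa$. By the minimax theorem, it suffices to show
that for each $\Sigma\succeq0$ of trace one, some $A$ with
$\max_x\norm{a_x}^2\le\Lambda$ satisfies
\begin{equation*}
\Tr\big[(I-A)^\top(I-A)\Sigma\big]=\sum_x\norm{\Sigma^{1/2}(e_x-a_x)}^2\le576\Tr(B\Sigma).
\end{equation*}
Let $\phi_x=\Sigma^{1/2}e_x$, so that $\Tr(B\Sigma)=B(\phi)$. Let
$\delta(v)$ be the distance from $v\in\Rset^X$ to the ellipsoid
$\{\Sigma^{1/2}a:\norm a^2\le\Lambda\}$. The function $\delta$ is
$1$-Lipschitz and $\delta(0)=0$. As the rows can be chosen separately,
we must prove that
\begin{equation}
\label{eq:goal}
\sum_x\delta(\phi_x)^2\le576\,B(\phi).
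\end{equation}

For $s\in\{2^j:j\in\mathbb Z\}$, let $\alpha_s=s^2/\Lambda$ and
$M_s=\alpha_s^{1/2}(\Sigma+\alpha_sI)^{-1/2}$. The matrix $M_s$ is a
contraction. We claim that
\begin{equation}
\label{eq:far}
\delta(v)\ge s\quad\Longrightarrow\quad\norm{M_sv}\ge s .
\end{equation}
To see this, write $v=\Sigma^{1/2}a+\alpha_s^{1/2}b$ with
$a=\Sigma^{1/2}(\Sigma+\alpha_sI)^{-1}v$ and
$b=\alpha_s^{1/2}(\Sigma+\alpha_sI)^{-1}v$. Then
$\norm a^2+\norm b^2=\norm{M_sv}^2/\alpha_s$. If $\norm{M_sv}<s$, this
sum is less than $\Lambda$, so $\delta(v)\le\alpha_s^{1/2}\norm b<s$.

\emph{The layers.} Let $\Pi_s$ be the nearest-point projection onto the
ball of radius $s$ about the origin, and define
\begin{equation*}
\eta(\tau)=\big(\min\{\tau-1,\,1,\,5-\tau\}\big)_+,\qquad
F_s(v)=\eta\big(\delta(v)/s\big)\,\Pi_s(M_sv).
\end{equation*}
The first factor of $F_s$ is $(1/s)$-Lipschitz and bounded by $1$. The
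second is $1$-Lipschitz and bounded by $s$. So $F_s$ is $2$-Lipschitz.
It vanishes unless $s<\delta(v)<5s$, which for a given $v$ holds for at
most three values of $s$. Hence
$\sum_s\norm{F_s(v)-F_s(v')}^2\le24\norm{v-v'}^2$ for all $v,v'$. By
(\ref{eq:energy}), the families $\psi^s_x=F_s(\phi_x)$ satisfy
\begin{equation}
\label{eq:layers}
\sum_sB(\psi^s)\le24\,B(\phi).
\end{equation}

\emph{One layer.} The family $\psi^s$ is supported on
$U_s=\{x:s<\delta(\phi_x)<5s\}$. The Gram matrix of the vectors
$M_s\phi_x$ is $\alpha_s\Sigma(\Sigma+\alpha_sI)^{-1}\preceq\alpha_sI$.
Each $\psi^s_x$ equals $M_s\phi_x$ times a scalar in $[0,1]$, so the
Gram matrix $\Gamma_s$ of $(\psi^s_x)_{x\in U_s}$ also satisfies
$\Gamma_s\preceq\alpha_sI$. Let $P_s$ be the spectral projection of
$B[U_s]$ for the eigenvalues less than $1$. Then
$I\preceq P_s+B[U_s]$, and therefore
\begin{equation}
\label{eq:onelayer}
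\sum_x\norm{\psi^s_x}^2=\Tr\Gamma_s\le\alpha_s\nu_B(U_s)+B(\psi^s)
\le\frac{s^2|U_s|}{64}+B(\psi^s).
\end{equation}

\emph{Summation.} If $\delta(\phi_x)>0$, there is a scale $s$ with
$2s\le\delta(\phi_x)<4s$. At this scale,
$\norm{\psi^s_x}=s>\delta(\phi_x)/4$ by (\ref{eq:far}). On the other
hand, $\sum_{s:\,x\in U_s}s^2\le\frac43\delta(\phi_x)^2$. Summing
(\ref{eq:onelayer}) over $s$ and using (\ref{eq:layers}) yields
\begin{equation*}
\frac1{16}\sum_x\delta(\phi_x)^2\le\frac1{48}\sum_x\delta(\phi_x)^2+24\,B(\phi),
\end{equation*}
which is (\ref{eq:goal}).
\end{proof}

\begin{lemma}
\label{lem:subspace}
Suppose that $\max_x\norm{a_x}^2\le\Lambda$ and
$(I-A)^\top(I-A)\preceq M$. Let $H$ be the span of the eigenvectors of
$M$ with eigenvalue less than $\frac14$, and let $V=AH$. Then $V$ is
$4\Lambda$-incoherent, $I-P_V\preceq5M$, and
$\dim V=\dim H\le4\norm A_F^2$.
\end{lemma}
\begin{proof}
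For $v\in H$ we have $\norm{v-Av}\le\norm v/2$, so
$\norm{Av}\ge\norm v/2$. This gives the statement on dimensions. It
also gives $(Av)(x)^2\le\Lambda\norm v^2\le4\Lambda\norm{Av}^2$, which
is the incoherence. Write any vector $g$ as $v+v'$ with $v\in H$ and
$v'\perp H$. Since $g^\top Mg=v^\top Mv+v'^\top Mv'$,
\begin{equation*}
\norm{g-P_Vg}\le\norm{v-Av}+\norm{v'}
\le\sqrt{v^\top Mv}+2\sqrt{v'^\top Mv'}\le\sqrt{5\,g^\top Mg}.\qedhere
\end{equation*}
\end{proof}

\begin{theorem}[Incoherent subspaces from eigenvalue counts]
\label{thm:structure}
Let $\kappa>0$ and let $B$ be a Laplacian with potential such that
$\nu_B(U)\le\kappa|U|$ for all $U\subseteq X$. Then there is a
$256\kappa$-incoherent subspace $V$ with $\dim V\le\nu_B(X)$ and
$I-P_V\preceq2880B$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:rows}, and then Lemma~\ref{lem:subspace} with
$M=576B$. The space $H$ is spanned by eigenvectors of $B$ with
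eigenvalue less than $1$, so $\dim H\le\nu_B(X)$.
\end{proof}

By Lemma~\ref{lem:fejer} with $A=P_V$, the condition of this theorem is
also necessary, up to constants.

\subsection{Characterization of the trade-off}

We can now state the main result.

\begin{theorem}
\label{thm:main}
For every weighted graph, all $2\le m\le u$ and all $\rho,\beta>0$, the
following holds with $\kappa=\beta m/n$:
\begin{equation*}
\Risk^*(\rho,2048\beta)\;\le\;2\,W(\rho,1024\kappa)\;\le\;5760\,\Psi(\rho,4\kappa)
\;\le\;3\cdot10^6\,\Risk^*(\rho,\beta).
\end{equation*}
The first inequality is achieved by algorithms of the form
(\ref{eq:algorithm}).
\end{theorem}
\begin{proof}
The first inequality is Lemma~\ref{lem:smoother}. The second follows
from Theorem~\ref{thm:structure} and (\ref{eq:Bf}). The third is
Theorem~\ref{thm:lower}.
\end{proof}

Thus $\Risk^*$, $W$ and $\Psi$ agree up to universal constant factors
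in their values and in their second arguments. We have not tried to
optimize the constants. The rescaling of $\beta$ cannot be absorbed
into the factor on the risk, because $\Risk^*$ can fall abruptly, as
\citet{clb26} observed for mean estimation. On a complete graph with
large weights, the sample mean is $(2/m)$-stable and has risk
$O(1/m)$. For $\beta\le1/(2m)$, Lemma~\ref{lem:flip} applied to the
constant labelings $\pm1$ shows that the risk is at least $\frac14$.

Although $\Psi$ involves exponentially many sets, a near-optimal
subspace can be found by convex optimization. Let
$\mathcal C_\kappa$ be the set of triples $(A,t,p)$ such that
\begin{equation*}
t\ge0,\quad p\ge0,\quad\max_x\norm{a_x}^2\le\frac\kappa4,\quad
(I-A)^\top(I-A)\preceq tL+\diag(p),
\end{equation*}
and let
\begin{equation}
\label{eq:sdp}
\Theta(\rho,\kappa)=\min_{(A,t,p)\in\mathcal C_\kappa}\ \bar p+t\rho+\frac{\norm A_F^2}{m}.
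\end{equation}
By Schur complements, this is a semidefinite program of size polynomial
in $n$. Lemma~\ref{lem:subspace} turns a solution into a
$\kappa$-incoherent subspace whose objective value in $W(\rho,\kappa)$
is at most $5\Theta(\rho,\kappa)$. Conversely, taking $A=P_V$ with $V$
from Theorem~\ref{thm:structure} shows that
$\Theta(\rho,1024\kappa)\le2880\Psi(\rho,\kappa)$. With
Theorem~\ref{thm:lower}, this gives
\begin{equation}
\label{eq:theta}
\Theta(\rho,4096\,\beta m/n)\le1.5\cdot10^6\,\Risk^*(\rho,\beta).
\end{equation}

\section{Stable model selection}
\label{sec:selection}

The optimal subspace depends on $\rho$, which is unknown. Choosing one
of several stable hypotheses from the data is in general unstable,
since a single label can change the choice. This section shows how to
adapt to $\rho$ at the cost of constant factors only.

\subsection{Concentration bound for constrained least squares}

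We use the following inequality of \citet{bousquet02}, stated for the
Euclidean norm. Let $\xi_1,\dots,\xi_m$ be i.i.d.\ centered random
vectors with $\norm{\xi_i}\le b$ and
$\sum_i\E\iprod\theta{\xi_i}^2\le\sigma^2$ for all unit vectors
$\theta$. Then $Z=\norm{\sum_i\xi_i}$ satisfies, for all $s>0$,
\begin{equation}
\label{eq:bousquet}
\Pr\Big[Z\ge\E Z+\sqrt{2s(\sigma^2+2b\,\E Z)}+\frac{bs}3\Big]\le e^{-s}.
\end{equation}
We transfer it to sampling without replacement by a variant of the
comparison argument of \citet{hoeffding63}.

\begin{lemma}
\label{lem:concentration}
There is a universal constant $C_0$ such that, if $V$ is
$(m/n)$-incoherent and has dimension $d$, then for all $s>0$,
\begin{equation*}
\Pr\Big[\sqrt m\,\norm{h_V-P_Vf}_X>6\sqrt d+s\Big]\le\frac{C_0}{s^3}.
\end{equation*}
\end{lemma}
\begin{proof}
Draw $z_1,\dots,z_m$ independently and uniformly from $X$. Form $S$ by
adding uniformly random further points to their distinct values until
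there are $m$. By symmetry, $S$ is uniform. Let $y_i'=y(z_i)$ if $z_i$
has not occurred earlier. Otherwise let $y'_i$ be a fresh draw from the
label distribution at $z_i$. The pairs $(z_i,y_i')$ are i.i.d.

Given $S$ and $y$, symmetry shows that each point of $S$ occurs among
the $z_i$ once in expectation. It occurs at least once with a
probability $\pi$ that depends only on $m$ and $n$. Each draw is new
with probability at least $1-m/n$, so $\pi\ge\frac12$. Define
\begin{equation*}
\zeta_i=\sqrt{\frac nm}\,\Big(f(z_i)+\frac{y_i'-f(z_i)}{\pi}\Big)P_Ve_{z_i},
\qquad\xi_i=\zeta_i-\E\zeta_i .
\end{equation*}
Then $\E[\sum_i\zeta_i\mid S,y]=\sqrt{n/m}\,P_Vy_S$, and so
\begin{equation}
\label{eq:conditional}
\Big\lVert\E\Big[\sum_i\xi_i\Bigm|S,y\Big]\Big\rVert=\sqrt m\,\norm{h_V-P_Vf}_X .
\end{equation}
The factor in parentheses in $\zeta_i$ is at most $2/\pi-1\le3$ in
absolute value. It follows that $\norm{\xi_i}\le6$, that
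$\sum_i\E\iprod\theta{\xi_i}^2\le9\norm{P_V\theta}^2$ for every
$\theta$, and that $\E Z\le3\sqrt d$. By (\ref{eq:bousquet}),
$\Pr[Z\ge6\sqrt d+13s]\le e^{-s}$ for $s\ge1$. Hence
$\E(Z-6\sqrt d)_+^3\le C_0$ for a universal $C_0$. By Jensen's
inequality, the same bound holds with (\ref{eq:conditional}) in place
of $Z$. Markov's inequality completes the proof.
\end{proof}

\subsection{A stable selection rule}

Our rule compares candidates with one another, as in the method of
\citet{lepski91}. The distances are computed on the unlabeled points,
as in \citet{schuurmans02}. Instead of choosing a candidate, the rule
combines pointwise intervals, in the spirit of
\citet{goldenshluger97}. The widths of the intervals are chosen to
depend on the candidates in a Lipschitz way.

Let $h_0,\dots,h_K\in\Rset^X$ be candidates, and let $r_k=2^kr_0$ with
$r_0>0$ fixed. For $0\le i\le k\le K$, define
\begin{align*}
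\omega_{i,k}(x)&=\max_{i\le l\le k}h_l(x)-\min_{i\le l\le k}h_l(x),\\
\tau_i&=\min\big\{\tau\ge0:\ \norm{(\omega_{i,k}-\tau)_+}_X\le2r_k\text{ for all }k\ge i\big\}.
\end{align*}
Set $g_K=h_K$. For $i=K-1,\dots,0$, let $g_i(x)$ be the point of the
interval $[h_i(x)-4\tau_i,\,h_i(x)+4\tau_i]$ nearest to $g_{i+1}(x)$.
The rule returns $g_0$.

\begin{lemma}
\label{lem:selection}
(i) If every $h_k$ changes by at most $\delta$ in $\norm\cdot_\infty$,
then $g_0$ changes by at most $9\delta$ in $\norm\cdot_\infty$.
(ii) If $f$ and $j$ are such that $\norm{h_k-f}_X\le r_k$ for all
$k\ge j$, then $\norm{g_0-f}_X\le5r_j$.
\end{lemma}
\begin{proof}
(i) Each $\omega_{i,k}(x)$ changes by at most $2\delta$, hence so does
each $\tau_i$. The endpoints of the intervals thus change by at most
$9\delta$. Now $g_i(x)$ is the median of $g_{i+1}(x)$ and two
endpoints, and a median changes by no more than the largest change in
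its arguments. The claim follows by induction.

(ii) For $k\ge j$ we have $\omega_{j,k}\le\sum_{l=j}^k|h_l-f|$
pointwise, so $\norm{\omega_{j,k}}_X\le2r_k$. Thus $\tau_j=0$ and
$g_j=h_j$, which settles the case $j=0$. For $i<j$, the value $g_i(x)$
lies between $g_{i+1}(x)$ and the point of the $i$th interval nearest
to $h_j(x)$. By induction, pointwise,
\begin{equation}
\label{eq:drift}
|g_0-h_j|\le\max_{i<j}\big(|h_i-h_j|-4\tau_i\big)_+ .
\end{equation}
Define indices $0=i_0<i_1<\dots<i_N=j$ by letting $i_{a+1}$ be the
smallest $i\in(i_a,j]$ with $\tau_i\le\tau_{i_a}/2$. Such an index
exists because $\tau_j=0$. Let
\begin{equation*}
\varphi=\sum_{a<N}(\omega_{i_a,i_{a+1}}-\tau_{i_a})_+,
\qquad\text{so that}\qquad
\norm\varphi_X\le\sum_{a<N}2r_{i_{a+1}}\le4r_j .
\end{equation*}
If $i_a\le i<i_{a+1}$, then $\tau_{i_a}\le2\tau_i$, and
\begin{equation*}
|h_i-h_j|\le\sum_{a\le b<N}\omega_{i_b,i_{b+1}}
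\le\varphi+\sum_{a\le b<N}\tau_{i_b}\le\varphi+2\tau_{i_a}\le\varphi+4\tau_i .
\end{equation*}
By (\ref{eq:drift}), $|g_0-h_j|\le\varphi$. Therefore
$\norm{g_0-f}_X\le4r_j+r_j$.
\end{proof}

\subsection{Adaptive algorithm}

Given $\beta\in(0,1]$, set $\kappa=\beta m/(18n)$,
$K=\lceil\log_4m\rceil$ and $\e_k=4^k/m$. The algorithm has three
steps.
\begin{enumerate}
\item For $0\le k<K$, minimize $t$ over the triples
$(A,t,p)\in\mathcal C_\kappa$ with $\bar p+\norm A_F^2/m\le\e_k$. Let
$V_k$ be the subspace that Lemma~\ref{lem:subspace} associates with a
solution, for $M=tL+\diag(p)$. If the program is infeasible, or if
$k=K$, let $V_k=\{0\}$.
\item Compute the candidates $h_k=h_{V_k}$.
\item Apply the selection rule with $r_k=18\sqrt{\e_k}$, and clip the
result to $[-1,1]$.
\end{enumerate}
The first step consists of $O(\log m)$ semidefinite programs and
eigendecompositions. It depends on neither the training set nor the
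labels.

\begin{theorem}
\label{thm:adaptive}
There is a universal constant $C$ such that, on every weighted graph,
this algorithm is $\beta$-stable and satisfies, for every label
distribution,
\begin{equation*}
\Risk(h)\le C\,\inf_{\rho>0}\Big\{\min_{g\in\F_\rho}\norm{f-g}_X^2
+\Risk^*\big(\rho,10^{-5}\beta\big)\Big\}.
\end{equation*}
\end{theorem}
\begin{proof}
Each $V_k$ is $\kappa$-incoherent, so each $h_k$ is $(\beta/9)$-stable
by Lemma~\ref{lem:smoother}. By Lemma~\ref{lem:selection}(i), the
selected hypothesis is $\beta$-stable. Clipping increases neither the
stability coefficient nor the distance to $f$.

Fix $\rho$ and $g\in\F_\rho$, and let
$\e_*=\norm{f-g}_X^2+\Theta(\rho,\kappa)$. Since $18\cdot4096<10^5$, by
(\ref{eq:theta}) it suffices to prove that $\Risk(h)=O(\e_*)$. Testing
the matrix inequality in $\mathcal C_\kappa$ on the constant vector
$\one$ gives $\bar p\ge(1-\norm A_F)_+^2$, so
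$\Theta(\rho,\kappa)\ge1/(m+1)$. Let $j$ be the smallest index $k<K$
with $\e_k\ge\e_*$, or $j=K$ if there is none. Then $\e_j\le4\e_*$.

Let $j\le k<K$. A solution of (\ref{eq:sdp}) is feasible for the $k$th
program, so the optimal value $t_k$ of that program satisfies
$t_k\rho\le\e_k$. Lemma~\ref{lem:subspace} and (\ref{eq:Bf}) give
$\norm{g-P_{V_k}g}_X^2\le10\e_k$ and $\dim V_k\le4^{k+1}$. As
$\norm{f-g}_X^2\le\e_k$, we get $\norm{f-P_{V_k}f}_X\le5\sqrt{\e_k}$.
Lemma~\ref{lem:concentration} with $s=2^k$ then yields
\begin{equation*}
\Pr\big[\norm{h_k-f}_X>r_k\big]
\le\Pr\big[\norm{h_k-P_{V_k}f}_X>13\sqrt{\e_k}\big]\le C_08^{-k}.
\end{equation*}
For $k=K$ we always have $\norm{h_K-f}_X\le1\le r_K$.

Let $J$ be the smallest index $i\ge j$ such that
$\norm{h_k-f}_X\le r_k$ for all $k\ge i$. If $J=k+1>j$, this inequality
fails at $k$. By Lemma~\ref{lem:selection}(ii),
\begin{equation*}
\Risk(h)\le2\,\E\norm{h-f}_X^2\le50\,\E[r_J^2]
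\le50\cdot18^2\Big(\e_j+\sum_{k\ge0}\frac{4^{k+1}}m\,C_08^{-k}\Big)=O(\e_j).\qedhere
\end{equation*}
\end{proof}

The hypothesis takes values in $[-1,1]$, so the algorithm is also
$4\beta$-cost-stable. The generalization bound of \citet{cortes09}
therefore applies to the whole procedure, model selection included.

\section{Applications}
\label{sec:applications}

We evaluate the trade-off on two families of graphs, and then examine
regularization matrices that are not Laplacians.

\subsection{Vertex-transitive graphs}

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $L$, with the
conventions $\lambda_k=\infty$ for $k>n$ and $\rho/0=\infty$. With $k$
ranging over the integers, define
\begin{equation*}
\Delta(\rho,N)=\min_{0\le k\le N}\Big[\min\Big\{1,\frac{\rho}{\lambda_{k+1}}\Big\}+\frac km\Big].
\end{equation*}

\begin{corollary}
\label{cor:transitive}
On every vertex-transitive weighted graph,
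\begin{equation*}
\tfrac1{1024}\,\Delta(\rho,8\beta m)\le\Risk^*(\rho,\beta)\le2\,\Delta(\rho,\beta m/2).
\end{equation*}
\end{corollary}
\begin{proof}
The spectral projections of $L$ commute with the automorphisms of the
graph, so they have constant diagonals. For $k\le\beta m/2$, the span
of the eigenvectors with eigenvalue less than $\lambda_{k+1}$ has
dimension at most $k$, and is therefore $(k/n)$-incoherent.
Lemma~\ref{lem:smoother} gives the upper bound.

For the lower bound, let $B$ be feasible for $\Psi(\rho,4\beta m/n)$,
and let $k=2\nu_B(X)\le8\beta m$. Suppose that $k<n$. Let $P$ be the
spectral projection of $L$ for the eigenvalues at most
$\lambda_{k+1}$, and let $d>k$ be its rank. We have $I\preceq P'+B$ for
a projection $P'$ of rank $k/2$. Therefore
\begin{equation*}
d\le k/2+\Tr(BP)\le d/2+d\,(t\lambda_{k+1}+\bar p).
\end{equation*}
It follows that $\bar p+t\rho\ge\frac12\min\{1,\rho/\lambda_{k+1}\}$,
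an inequality that is trivial for $k\ge n$. Thus
$\Psi(\rho,4\beta m/n)\ge\frac12\Delta(\rho,8\beta m)$, and
Theorem~\ref{thm:lower} applies.
\end{proof}

Consider for example the torus $(\mathbb Z/\ell\mathbb Z)^D$ with edge
weights $\ell^2$. Here $\lambda_{k+1}\asymp k^{2/D}$ for $1\le k<n$,
with constants depending only on $D$. For $1/m\le\beta\le1$ we obtain
\begin{equation*}
\Risk^*(1,\beta)\asymp(\beta m)^{-2/D}+m^{-2/(D+2)} .
\end{equation*}
The smallest coefficient compatible with the optimal rate is thus of
order $m^{-2/(D+2)}$. By Theorem~\ref{thm:lower}, the same lower bound
holds for cost stability. The generalization bound of \citet{cortes09}
contains a term of order $\beta\sqrt m$. For $D\ge2$, that term cannot
tend to zero for any rate-optimal algorithm.

\subsection{Graphs on which accuracy forces instability}

\citet{cortes09} proved a constant lower bound on the stability
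coefficient of the consistency method, on a graph made of two cliques.
With cliques of unequal sizes, such a bound holds for every
rate-optimal algorithm.

\begin{corollary}
\label{cor:communities}
Let the graph be the disjoint union of $m$ cliques of sizes
$n_i=\lceil m^2/i^2\rceil$, $1\le i\le m$, with edge weights $m/n_i$ in
the $i$th clique. For all sufficiently large $m$ and all
$1/m\le\beta\le1$,
\begin{equation*}
\Risk^*(1,\beta)\asymp(\beta m)^{-1/2},
\end{equation*}
with universal constants. In particular, an algorithm whose worst-case
risk is within a factor $a\ge1$ of the unconstrained minimax risk has
stability coefficient $\Omega(a^{-2})$.
\end{corollary}
\begin{proof}
We have $n\asymp m^2$ and $n_i/n\asymp i^{-2}$. Let $B$ be feasible for
$\Psi(1,4\beta m/n)$. A clique $U$ with $|U|<n/(4\beta m)$ must have
$\nu_B(U)=0$. Testing $B[U]$ on the constant vector gives
$\sum_{x\in U}p_x\ge|U|$. This applies to all cliques with index above
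a constant multiple of $\sqrt{\beta m}$, so
$\bar p=\Omega((\beta m)^{-1/2})$. Theorem~\ref{thm:lower} gives the
lower bound.

For the upper bound, let $V$ be spanned by the indicators of the
cliques of size at least $2n/(\beta m)$. It is
$\frac{\beta m}{2n}$-incoherent and has dimension $O(\sqrt{\beta m})$.
The other cliques contain a fraction $O((\beta m)^{-1/2})$ of the
vertices, and all nonzero eigenvalues of $L$ equal $m$. So
$\norm{f-P_Vf}_X^2=O((\beta m)^{-1/2})+1/m$ on $\F_1$, and
Lemma~\ref{lem:smoother} applies. The last statement follows by
comparison with $\beta=1$.
\end{proof}

\subsection{General regularization matrices}
\label{sec:general}

The definitions of $\Risk^*$ and $W$ make sense for any positive
semidefinite matrix in place of $L$, but Theorem~\ref{thm:main} then
fails. It already fails for the bounded functions in the null space of
such a matrix.

\begin{proposition}
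Let $X=\{-1,1\}^d$ with $d$ odd, and let $\F$ be the class of linear
functions from $X$ to $[-1,1]$. There is a $(2\sqrt{3d}/m)$-stable
algorithm with risk at most $6d/m$ on $\F$. However, every
$(\beta m/n)$-incoherent subspace $V$ satisfies
$\sup_{f\in\F}\norm{f-P_Vf}_X^2\ge1-\beta m/d$.
\end{proposition}
\begin{proof}
For $z$ uniform on $X$, let $c=d/\E|z_1+\dots+z_d|$. The sum has second
moment $d$ and fourth moment at most $3d^2$, so $c\le\sqrt{3d}$ by
H\"older's inequality. Let
$A_{xz}=\frac cn\operatorname{sign}\iprod xz$. By symmetry,
$\E[z_i\operatorname{sign}\iprod xz]=x_i/c$, so $Af=f$ for all linear
$f$. Also $\norm A_F^2=c^2$, and Lemma~\ref{lem:smoother} gives the
first claim.

For the second, $\dim V=\Tr P_V\le\beta m$. The $d$ coordinate
functions belong to $\F$ and are orthonormal for $\norm\cdot_X$. The
squared norms of their projections onto $V$ therefore sum to at most
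$\beta m$.
\end{proof}

In this example, constrained least squares needs $\beta$ of order $d/m$
to be accurate, whereas order $\sqrt d/m$ suffices for another
algorithm. Lemma~\ref{lem:fejer} is the step that excludes such a gap
on graphs.

\section{Conclusion}

On every graph, the accuracy available to uniformly stable algorithms
is governed by the density of small Dirichlet eigenvalues. Linear
constraints are an optimal way to obtain stability, and the smoothness
level can be chosen from the data at the cost of constant factors. On
homogeneous graphs such as tori, the optimal rate is compatible with a
vanishing stability coefficient. On graphs with many small communities
it is not, whatever the algorithm.

Our constants are universal but large, and the semidefinite programs
would be expensive on large graphs. Our lower bound uses noisy labels.
The upper bounds also hold for deterministic labels, but the optimal
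trade-off for smooth labels known to be noiseless may be better, and we
have not determined it.

\end{document}
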